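# The Best Possible Efficiency of Filtered Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

**Summary**

We determine, up to constant factors, how far a filtered kernel estimator can improve on the best single bandwidth kernel estimator. Efficiency is the ratio of their exact mean integrated squared errors at sample size $n$. The kernel is normal and the density is any square integrable density on the line. Filters and bandwidths are nonrandom, but may depend on the density and on $n$. With a fixed number $m\ge2$ of bandwidths, the smallest possible efficiency has order $n^{-1/2+1/(5\cdot3^{m-1})}$. For $m$-component normal mixtures filtered by their own posterior probabilities it has order $n^{-2/5}$. With no limit on $m$ the order is $(n\log n)^{-1/2}$, while for variable bandwidth estimators it is $n^{-1/2}$. The lower bounds are uniform over densities. The examples which attain them use densities that change with $n$.

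Keywords: Filtered Kernel Estimator, Variable Bandwidth, Exact Mean Integrated Squared Error, Efficiency, Lower Bounds.

## 1. INTRODUCTION

Let $x_1,\dots,x_n$ be independent observations from a density $\alpha\in L_2(\mathbb R)$, and let $\varphi_h$ be the normal density with mean zero and standard deviation $h$. The standard kernel estimator (SKE) of Rosenblatt 1956 and Parzen 1962 is

$$\hat\alpha(x)=\frac1n\sum_{i=1}^n\varphi_h(x-x_i).\tag{1}$$

A variable bandwidth estimator uses a positive measurable function $h(\cdot)$:

$$\hat\alpha(x)=\frac1n\sum_{i=1}^n\varphi_{h(x_i)}(x-x_i).\tag{2}$$

The filtered kernel estimator (FKE) of Marchette, Priebe, Rogers and Solka 1996 uses $m$ bandwidths and measurable filters $\rho_j\ge0$ with $\sum_j\rho_j=1$:

$$\hat\alpha(x)=\frac1n\sum_{i=1}^n\sum_{j=1}^m\rho_j(x_i)\varphi_{h_j}(x-x_i).\tag{3}$$

If the filters take only the values 0 and 1, then (3) has the form (2). For a normal mixture, those authors use the posterior filters:

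$$\alpha(x)=\sum_{j=1}^m\pi_j\varphi_{\sigma_j}(x-\mu_j),\qquad \rho_j(x)=\frac{\pi_j\varphi_{\sigma_j}(x-\mu_j)}{\alpha(x)}.\tag{4}$$

They compare the FKE with the SKE when both are tuned to the true density, using the ratio of asymptotic mean integrated squared errors. On the densities of Marron and Wand 1992 they obtain ratios between .13 and 1. They leave open whether posterior filters are the best choice, even for a mixture.

We ask how small such a ratio can be. The asymptotic ratio has infimum zero, because a very narrow component of weight $\pi_1$ makes it $O(\pi_1^{4/5})$. A sample of given size cannot reveal an arbitrarily light component, however, so we use the exact mean integrated squared error (MISE). Let $S_n(\alpha)$ be the infimum over $h$ of the MISE of (1), and put

$$\operatorname{eff}(\hat\alpha)=\operatorname{MISE}(\hat\alpha)/S_n(\alpha).\tag{5}$$

Throughout, filters and bandwidths may depend on $\alpha$ and $n$, but not on the sample. Write

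$$\varepsilon_m=\frac1{5\cdot3^{m-1}}.$$

Table 1 gives the order of the infimum of (5) over densities and estimators. In the first two rows $m\ge2$ is fixed.

**Table 1**

| | Densities and estimators | Smallest efficiency |
|---|---|---|
| (a) | mixtures and filters (4), any bandwidths | $n^{-2/5}$ |
| (b) | any density, (3) with $m$ bandwidths | $n^{-1/2+\varepsilon_m}$ |
| (c) | any density, (2) | $n^{-1/2}$ |
| (d) | any density, (3) with any $m$ | $(n\log n)^{-1/2}$ |

Thus two, three and four bandwidths can gain factors of order $n^{13/30}$, $n^{43/90}$ and $n^{133/270}$ over one bandwidth, and no more.

Most earlier comparisons of local and global smoothing fix the density and let $n$ grow. Abramson 1982 showed that $h(x)\propto\alpha(x)^{-1/2}$ removes the leading bias of (2). Terrell and Scott 1992, Hall 1992, and Hall, Hu and Marron 1995 showed that the tails can take back much of this improvement. Our examples borrow Abramson's idea of cancelling bias through the choice of bandwidths, and our proof of (b) measures a nonlocal obstruction related to the one those authors found. Sain and Scott 1996 studied the optimal bandwidth function for binned data.

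Two other lines of work are related. Donoho, Johnstone, Kerkyacharian and Picard 1996 showed that linear estimators can lose a power of $n$ in minimax risk over spatially inhomogeneous classes. Devroye and Lugosi 2000 showed that the best variable bandwidth estimator cannot be matched from the data, in $L_1$, uniformly over densities. We know of no earlier determination of any entry of Table 1.

## 2. ASYMPTOTICS

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when the inequality holds both ways. Constants may depend on $m$ in cases (a) and (b). They are absolute in cases (c) and (d). The same applies to the meaning of "large $n$".

**Theorem 1:** For large $n$, uniformly over the densities, filters and bandwidths in the corresponding row of Table 1,

(a) $\operatorname{eff}\gtrsim n^{-2/5}$;

(b) $\operatorname{eff}\gtrsim n^{-1/2+\varepsilon_m}$;

(c) $\operatorname{eff}\gtrsim n^{-1/2}$;

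(d) $\operatorname{eff}\gtrsim(n\log n)^{-1/2}$.

Let $\|\cdot\|$ be the $L_2$ norm, and write $f(I)=\int_If$. Put

$$\delta=n^{-1/2},\qquad P_hf=\varphi_h*f,\qquad \Delta_hf=f-P_hf.$$

We will often use $\varphi_s\le(s'/s)\varphi_{s'}$ for $s\le s'$. Plancherel's formula gives $\|\Delta_hf\|\le\|f\|$ and

$$\|\Delta_h\varphi_\sigma\|^2\asymp\sigma^{-1}\min(1,h/\sigma)^4,\qquad \|\Delta_tP_hf\|\lesssim\min(1,t/h)^2\|f\|.\tag{6}$$

The heat equation gives

$$\Delta_hf=-\tfrac12(\gamma_h*f)'',\qquad \gamma_h=\int_0^{h^2}\varphi_{\sqrt s}\,ds.\tag{7}$$

Both (2) and (3) have the form $n^{-1}\sum_iK_{x_i}$, where $K_y$ is a probability density which is symmetric about $y$ and decreases away from $y$. For $X$ with density $\alpha$, let

$$b=EK_X-\alpha,\qquad V=E\|K_X\|^2.$$

We may assume $V<\infty$, since otherwise the MISE is infinite.

For the FKE, order the bandwidths so that $h_1\le\dots\le h_m$, and put

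$$f_j=\alpha\rho_j,\qquad u_j=P_{h_j}f_j,\qquad F_k=f_1+\dots+f_k.$$

Then $b=-\sum_j\Delta_{h_j}f_j$. Since $\langle\varphi_h,\varphi_{h'}\rangle=\{2\pi(h^2+h'^2)\}^{-1/2}$, and since the squared norm is convex,

$$\int F_k^2/\alpha\le4h_kV,\qquad V\le\sum_jh_j^{-1}\int f_j.\tag{8}$$

**Lemma 1:** $\operatorname{MISE}\asymp\|b\|^2+V/n$, with absolute constants.

pf: The MISE is $\|b\|^2+W/n$, where $W=V-\|\alpha+b\|^2$. This gives the upper bound. For the lower bound put $\tau^2=E\|K_X-\alpha\|^2=W+\|b\|^2$. Since $V\le2\tau^2+2\|\alpha\|^2$, it suffices to prove $\|\alpha\|\le28\tau$.

The set of $y$ with $\|K_y-\alpha\|\le2\tau$ has probability at least $3/4$. Choose $y<y'$ in this set with $\alpha([y,y'])\ge2/3$, and let $D=y'-y$. By the symmetry of $K_{y'}$, the density $\alpha$ is within $4\tau$ of its reflection about $y'$. The reflection has mass at most $1/3$ on $[y,y']$, so $1/3\le4\tau\sqrt D$.

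Next, $K_y(x)\le1/(2|x-y|)$. Hence the norm of $\alpha$ on $\{|x-y|\ge D/2\}$ is at most $2\tau+D^{-1/2}\le14\tau$. The same holds for $y'$, and the two sets cover the line. ∎

Efficiency is unchanged by a change of scale. For the rest of this section we rescale so that $\|b\|^2+V/n=1/n$. Then

$$V\le1,\qquad\|b\|\le\delta,\qquad\operatorname{MISE}\gtrsim1/n.\tag{9}$$

It remains to bound $S_n$ from above. For every $t>0$,

$$S_n\le\|\Delta_t\alpha\|^2+\frac1{nt}\lesssim\|\Delta_t(\alpha+b)\|^2+\delta^2+\frac1{nt}.\tag{10}$$

We begin with posterior filters, for which the biases of the components cannot cancel.

**Lemma 2:** For (4), the functions $b_j=\Delta_{h_j}f_j$ satisfy $\max_j\|b_j\|\lesssim\|b\|$.

pf: Suppose not. After relabelling, translating, rescaling and multiplying by constants, there is a sequence of examples with $\mu_1=0$, $\sigma_1=1$, $\|b_j\|\le\|b_1\|=1$ and $\|\sum_jb_j\|\to0$. Write

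$$b_j(x)=a_j\sigma_j^{-1/2}\zeta_{\tau_j}\!\left(\frac{x-\mu_j}{\sigma_j}\right),\qquad\zeta_\tau=\frac{\Delta_\tau\varphi_1}{\|\Delta_\tau\varphi_1\|},$$

where $a_j=\|b_j\|$ and $\tau_j=h_j/\sigma_j$. The map $\tau\mapsto\zeta_\tau$ extends continuously from $[0,\infty]$ to $L_2$. Here $\zeta_0$ and $\zeta_\infty$ are positive multiples of $-\varphi_1''$ and $\varphi_1$.

Pass to a subsequence on which all parameters converge in the extended line. If $\sigma_j\to0$, $\sigma_j\to\infty$ or $|\mu_j|\to\infty$, then $b_j\to0$ weakly. The other terms, which include $b_1$, converge in norm, and their limits sum to zero.

For $\tau<\infty$ the function $\zeta_\tau$ has zero integral, zero first moment and negative second moment, while $\zeta_\infty$ has positive integral. Integrating the limiting identity shows that its terms with $\tau_j=\infty$ have $a_j=0$. Integrating it against $x^2$ shows the same for the others. This contradicts $a_1=1$. ∎

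pf of Theorem 1(a): By Lemma 2, (6) and (9),

$$\pi_j^2\sigma_j^{-1}\min(1,h_j/\sigma_j)^4\lesssim1/n\qquad\text{for all }j.\tag{11}$$

Let $\omega(\sigma)=\sigma^{5/6}n^{-1/6}+(\sigma/n)^{1/2}$. Choose $k$ to maximize $\pi_k/\omega(\sigma_k)$, and let $I=[\mu_k-\sigma_k,\mu_k+\sigma_k]$. Since $\omega(\sigma)$ increases and $\omega(\sigma)/\sigma$ decreases,

$$f_j(I)\le\pi_j\min(1,\sigma_k/\sigma_j)\le\pi_k\qquad\text{for all }j.$$

Thus $\alpha(I)\le m\pi_k$. By (8) and the Cauchy–Schwarz inequality, $4h_k\ge f_k(I)^2/\alpha(I)\gtrsim\pi_k$. Substitution in (11) gives $\pi_k\lesssim\omega(\sigma_k)$, and hence $\pi_j\lesssim\omega(\sigma_j)$ for every $j$. Therefore

$$\|\Delta_tf_j\|^2\lesssim(\sigma_j^{2/3}n^{-1/3}+n^{-1})\min(1,t/\sigma_j)^4\le t^{2/3}n^{-1/3}+n^{-1}.$$

With $t=n^{-2/5}$, (10) gives $S_n\lesssim n^{-3/5}$. ∎

General filters do allow cancellation. The next lemma limits it in terms of the heights of the pieces with larger bandwidths. Put

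$$v_k=P_{h_k/2}f_k,\qquad D_k=\sup v_k,\qquad d_k=\sum_{j>k}D_j.$$

Note that $u_k=P_{\sqrt3h_k/2}v_k\le D_k$.

**Lemma 3:** Under (9), for every $k$ and every $0<\eta\le1$,

$$D_k\lesssim\eta+\eta^{-2}d_k+\delta\eta^{-3/2}h_k^{-1/2},\tag{12}$$

$$\|v_k\|^2\lesssim(D_k+d_k)h_k+\delta^2,\tag{13}$$

$$\langle v_1,\Delta_{h_1}v_1\rangle\lesssim d_1h_1+\delta\|v_1\|+\delta^2.\tag{14}$$

pf: From $\alpha=\sum_ju_j-b$ and $F_k\le\alpha$ we have

$$\alpha\le\sum_{j\le k}u_j+d_k-b,\qquad\sum_{j\le k}\Delta_{h_j}f_j\le d_k-b.\tag{15}$$

Let $r\ge h_k$, and let $Q$ be convolution with $q(x)=e^{-|x|/r}/(2r)$. For $h\le r$ we have $P_hq\le3q$, because $\int e^{|z|}\varphi_1(z)\,dz<3$. Define

$$g=QF_k,\qquad w=Q(F_k^2/\alpha),\qquad\beta=|Qb|.$$

By (8) and (9),

$$\int w\le4h_k,\qquad w\le2h_k/r,\qquad\|\beta\|\le\delta,\qquad\beta\le\delta r^{-1/2}.$$

The Cauchy–Schwarz inequality and the first part of (15) give $g^2\le w\,Q\alpha\le w(3g+d_k+\beta)$. Consequently

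$$g\lesssim w+\sqrt{wd_k}+\beta.\tag{16}$$

To prove (12), take $r=h_k/\eta$. Comparing Fourier transforms shows that

$$2r^2Q\Delta_hf=\gamma_h*f-Q(\gamma_h*f).$$

For $f\ge0$ and $h\le r$ we also have $Q(\gamma_h*f)\le3h^2Qf$. Applying $Q$ to the second part of (15) therefore gives

$$\gamma_{h_k}*f_k\le3h_k^2g+2r^2(d_k+\beta).$$

Restricting the integral in (7) to $s\ge h^2/4$ shows that $\gamma_h\ge\frac38h^2\varphi_{h/2}$. Hence $v_k\lesssim g+\eta^{-2}(d_k+\beta)$. Now (12) follows from (16) and the bounds on $w$ and $\beta$.

For the other two statements take $r=h_k$, so that $v_k\lesssim g$. By (16) we can write $v_k=v'+v''$ with

$$0\le v'\le v_k,\qquad\int v'\lesssim h_k,\qquad\|v''\|^2\lesssim d_kh_k+\delta^2.$$

Since $v'\le D_k$, this proves (13).

Finally let $k=1$, and call the left side of (14) $\Gamma$. Smoothing (15) gives $\Delta_{h_1}v_1\le d_1-P_{h_1/2}b$. The multiplier of $\Delta_{h_1}$ lies in $[0,1]$, so $\|\Delta_{h_1}v_1\|^2\le\Gamma$. Pairing $\Delta_{h_1}v_1$ with $v'$ and $v''$ separately, we obtain

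$$\Gamma\le d_1\int v'+\delta\|v_1\|+\|v''\|\,\Gamma^{1/2},$$

which implies (14). ∎

pf of Theorem 1(b): Put $\varepsilon=\varepsilon_m\le1/15$, $s=n^{-1/2-\varepsilon}$ and $t=n^{-1/2+\varepsilon}$. By (10), it suffices to prove $\|\Delta_tu_k\|^2\lesssim s$ for every $k$.

We first bound the heights. Downward induction on $k$ in (12), with $\eta=1$, gives

$$D_k+d_k\lesssim1+\delta h_k^{-1/2}.\tag{17}$$

We claim also that

$$D_k\lesssim n^{-\varepsilon_{m-k+1}}\qquad\text{whenever }h_k\ge s.\tag{18}$$

For $k=m$ we have $d_m=0$, and (8) gives $h_m\ge1/4$. Thus (12) with $\eta=n^{-1/5}$ proves the claim. For $k<m$ take $\eta=n^{-\varepsilon_{m-k+1}}\ge n^{-1/15}$. The induction hypothesis gives $d_k\lesssim\eta^3$. Moreover

$$\delta h_k^{-1/2}\le n^{-1/4+\varepsilon/2}\le n^{-1/6}\le\eta^{5/2}.$$

All three terms of (12) are then $O(\eta)$, proving (18).

There are now four cases.

*Case 1: $h_k<s$.* By (13) and (17), $\|u_k\|^2\lesssim h_k+\delta h_k^{1/2}+\delta^2\lesssim s$.

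*Case 2: $h_k\ge s$ and $k\ge2$.* Here (18) gives $D_k+d_k\lesssim n^{-3\varepsilon}$. By (6) and (13),

$$\|\Delta_tu_k\|^2\lesssim\min(1,t/h_k)^4(n^{-3\varepsilon}h_k+\delta^2)\le n^{-3\varepsilon}t+\delta^2\lesssim s.$$

In the remaining cases $k=1$ and $h_1\ge s$. Then $d_1\lesssim n^{-3\varepsilon}$ and $\|v_1\|^2\lesssim n^{-\varepsilon}h_1+\delta^2$.

*Case 3: $s\le h_1\le\delta$.* We have at once $\|u_1\|^2\le\|v_1\|^2\lesssim s$.

*Case 4: $h_1>\delta$.* Using $(1-e^{-z})^2\le z$ and $ze^{-z}\le1-e^{-z}$ for $z\ge0$, we get

$$(1-e^{-t^2\xi^2/2})^2e^{-3h_1^2\xi^2/4}\le(t/h_1)^2(1-e^{-h_1^2\xi^2/2}).$$

By Plancherel's formula and (14),

$$\begin{aligned}\|\Delta_tu_1\|^2&\lesssim t^2\left(n^{-3\varepsilon}h_1^{-1}+\delta n^{-\varepsilon/2}h_1^{-3/2}+\delta^2h_1^{-2}\right)\\&\le n^{-1/2-\varepsilon}+n^{-3/4+3\varepsilon/2}+n^{-1+2\varepsilon}\lesssim s.\end{aligned}$$

This covers all cases. ∎

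The constants in this argument grow with $m$, so (c) and (d) need separate proofs.

pf of Theorem 1(c): Since $(1-e^{-z^2/2})^2\le|z|$, Plancherel's formula gives $\|\Delta_t\varphi_h\|^2\le t/(2\pi h^2)$. For (2) we have $V=E\{2\sqrt\pi\,h(X)\}^{-1}$. By Minkowski's inequality,

$$\|\Delta_t(\alpha+b)\|\le E\|\Delta_t\varphi_{h(X)}\|\lesssim\sqrt t\,V\le\sqrt t.$$

With $t=\delta$, (10) gives $S_n\lesssim n^{-1/2}$. ∎

pf of Theorem 1(d): Let $M(r)$ be the supremum of $\alpha(I)/r$ over intervals $I$ of length $r$, and put $\Lambda(r)=\log(2+1/r)$. We first show that

$$M(r)\lesssim\Lambda(r)+\delta r^{-1/2}.\tag{19}$$

Let $I$ have length $r$ and center $x_0$. Monotonicity gives $K_y(x)^2\le\|K_y\|^2/(2|x-y|)$, and also $K_y(I)\le\sqrt r\,\|K_y\|$. Together these give

$$K_y(I)/r\le\|K_y\|\max(r,|y-x_0|)^{-1/2}.$$

Since $\alpha(I)=EK_X(I)-b(I)$, the Cauchy–Schwarz inequality and (9) yield

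$$\frac{\alpha(I)}r\le\left(\int\frac{\alpha(y)\,dy}{\max(r,|y-x_0|)}\right)^{1/2}+\delta r^{-1/2}.$$

The region $|y-x_0|>1$ contributes at most 1 to the integral. Covering the rest by intervals of length $r$ bounds its contribution by $CM(r)\Lambda(r)$. Thus $M\lesssim(1+M\Lambda)^{1/2}+\delta r^{-1/2}$. Since $M(r)$ is finite, (19) follows.

For $k\in\mathbb Z$ put $r_k=2^kt$. Let $f^{(k)}$ and $u^{(k)}$ be the sums of the $f_j$ and the $u_j$ over those $j$ with $r_k\le h_j<2r_k$. Factoring $\varphi_{r_k/2}$ out of each kernel, we have

$$u^{(k)}=P_{r_k/2}W_k,\qquad0\le W_k\le3P_{2r_k}f^{(k)}.$$

By the Cauchy–Schwarz inequality and (8),

$$\|P_{2r_k}f^{(k)}\|^2\le\sup(P_{2r_k}\alpha)\int(f^{(k)})^2/\alpha\lesssim r_kM(r_k).$$

Now (6) and (19) give

$$\begin{aligned}\|\Delta_t(\alpha+b)\|&\lesssim\sum_k\min(1,4^{-k})\left(r_k\Lambda(r_k)+\delta r_k^{1/2}\right)^{1/2}\\&\lesssim\left(t\Lambda(t)+\delta t^{1/2}\right)^{1/2}.\end{aligned}$$

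With $t=(n\log n)^{-1/2}$, (10) gives $S_n\lesssim(\log n/n)^{1/2}$. ∎

## 3. EXAMPLES

We now drop the normalization (9) and the ordering of the bandwidths.

**Theorem 2:** For large $n$, each bound of Theorem 1 is attained up to a constant factor, by a density depending on $n$. In (a) the bandwidths can be proportional to the $\sigma_j$. In (b) the filters can take only the values 0 and 1. In (c) and (d), $O(\log n)$ distinct bandwidths suffice.

The proof consists of Examples 1, 3, 4 and 5.

To bound $S_n$ from below we follow Watson and Leadbetter 1963. Let $\chi$ be the characteristic function of $\alpha$. The estimator $n^{-1}\sum_iK(x-x_i)$, where $K\in L_2$ has Fourier transform $\tilde K$, has MISE

$$\frac1{2\pi}\int\left\{|\chi|^2|1-\tilde K|^2+\frac{|\tilde K|^2(1-|\chi|^2)}n\right\}d\xi.$$

Since $|\tilde K|^2+|1-\tilde K|^2\ge1/2$, it follows that

$$|\chi|\asymp\delta\text{ on }[\Omega,2\Omega]\quad\Longrightarrow\quad S_n\gtrsim\Omega/n.\tag{20}$$

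This bound holds for every such $K$. The gains in our examples therefore persist against higher order kernels.

**Example 1:** Posterior filters.

Let $\alpha=\delta\varphi_1+(1-\delta)\varphi_L$ with $L=n$. By (20) with $\Omega=1$, we have $S_n\gtrsim1/n$. Use (4) with $h_1=h$ and $h_2=hL$, where $h=n^{-1/10}$. By (6) and (8),

$$\operatorname{MISE}\lesssim\delta^2h^4+\frac{h^4}L+\frac\delta{nh}+\frac1{nhL}\lesssim n^{-7/5}.$$

This attains (a). For $m>2$, divide one component into identical parts.

**Example 2:** A better filter for a normal mixture.

Take the same density with $L=n^{19/30}$, so that again $S_n\gtrsim1/n$. Put

$$h_1=n^{-1/15},\qquad h_2=n^{13/30},\qquad\sigma^2=1-h_1^2,\qquad\rho_1=\delta\varphi_\sigma/\alpha.$$

Then $f_2=(1-\delta)\varphi_L-c$, where $c=\delta\Delta_{h_1}\varphi_\sigma$. Since

$$c\le\delta(1-\sigma)\varphi_\sigma\le\delta\frac{1-\sigma}\sigma L\varphi_L=\left(\tfrac12+o(1)\right)\varphi_L,$$

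the filter is legitimate for large $n$. The bias is $-(1-\delta)\Delta_{h_2}\varphi_L-P_{h_2}c$. Hence

$$\operatorname{MISE}\lesssim\frac{h_2^4}{L^5}+\frac{\delta^2h_1^4}{h_2^5}+\frac\delta{nh_1}+\frac1{nh_2}\lesssim n^{-43/30}.$$

The efficiency is $O(n^{-13/30})$. By Theorem 1(a), the posterior filters of this mixture do worse by a factor of order at least $n^{1/30}$, whatever their bandwidths.

**Repeated cancellation.** The remaining examples repeat the cancellation in Example 2. We specify nonnegative pieces $f_j$ with bandwidths $h_j$, and define

$$Z=\sum_j\int f_j,\qquad\alpha=Z^{-1}\sum_jf_j,\qquad\rho_j=f_j/(Z\alpha).$$

We will always have $Z\asymp1$, so the normalization affects only constants. Call $c=\sum_j\Delta_{h_j}f_j$ the *residual* of the pieces. The bias is $-c/Z$.

Let $\psi_L(x)=(1+x^2/L^2)^{-1}$. A bounded integrable function $c$ has *type* $(a,\ell)$ if

$$c=-\tfrac12G'',\qquad0\le G\le a\ell^2\psi_\ell,\qquad c\le a\psi_\ell.$$

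It then has type $(a,\ell')$ for every $\ell'\ge\ell$.

The inequality $\psi_L(x-y)\le2(1+y^2/L^2)\psi_L(x)$ gives $P_h\psi_L\le4\psi_L$ for $h\le L$. Also $|\psi_L''|\le6L^{-2}\psi_L$. By (7), for $h\le L$,

$$\Delta_h\psi_L\text{ has type }(12h^2/L^2,L),\qquad|\Delta_h\psi_L|\le12(h/L)^2\psi_L.\tag{21}$$

**Lemma 4:** There is an absolute constant $C_0\ge1$ with the following property. Let $c$ have type $(a,\ell)$, let $\ell\le h\le L$, and put $p=C_0a\psi_L$. Then there is a bounded integrable $f$ with

$$f\ge\max(p/2,-c),\qquad\int f\le\int p,\qquad c+\Delta_hf=\Delta_hp.$$

pf: Let $\kappa$ be the Schwartz function with Fourier transform $(\xi^2/2)/(e^{\xi^2/2}-1)$, and put $z=h^{-3}\kappa(\cdot/h)*G$. The transform of $c+z$ is that of $c$ divided by $1-e^{-h^2\xi^2/2}$. Thus $\Delta_h(c+z)=c$.

We have $|\kappa|\lesssim\psi_1$ and $\psi_h*\psi_\ell=\pi h\ell(h+\ell)^{-1}\psi_{h+\ell}$. Therefore, for an absolute constant $C'$,

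$$|z|\le C'a(\ell/h)^3\psi_h\le C'a\psi_L.$$

Take $C_0=2(C'+1)$ and $f=p-c-z$. Then $f\ge p/2+a\psi_L-c\ge\max(p/2,-c)$. Finally, $\int c=0$ and $\int z=h^{-2}\int G\ge0$. ∎

Start with some initial pieces whose residual has type $(a_0,\ell_0)$, and with numbers $\eta_1,\dots,\eta_k\in(0,1]$. Add $k$ further pieces by Lemma 4, using bandwidth $H_i$ and scale $L=\ell_i=H_i/\eta_i$ at step $i$. By (21), the residual after this step has type $(a_i,\ell_i)$, where

$$a_i=C_1\eta_i^2a_{i-1},\qquad C_1=12C_0.$$

We take $H_i=\ell_{i-1}$ for $i<k$, and $H_k=\eta_k/a_{k-1}$. The last choice is allowed provided $H_k\ge\ell_{k-1}$.

The $i$th added piece has mass of order $a_{i-1}\ell_i$, so the last has mass of order one. In each example the other pieces will have total mass $o(1)$. Writing $V_+$ for the contribution of the added pieces to the second bound in (8), we then have

$$\|b\|^2\lesssim a_k^2\ell_k\lesssim a_{k-1}\eta_k^4,\qquad V_+\lesssim\sum_{i=1}^ka_{i-1}/\eta_i.\tag{22}$$

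Let $A$ be the sum of the $P_{h_j}f_j$ over the initial pieces, with Fourier transform $\tilde A$. Then

$$Z\chi(\xi)=\tilde A(\xi)+O(1/n)\qquad\text{for }\xi\ge(\log n)/\ell_0.\tag{23}$$

Indeed, $Z\alpha$ is the sum of all the smoothed pieces and the final residual. The added pieces have bandwidths at least $\ell_0$, so they contribute at most $Ze^{-(\log n)^2/2}$. The final residual contributes at most $\pi C_0e^{-\ell_k\xi}=O(1/n)$.

**Example 3:** $m$ bandwidths.

Start with the single piece $\delta\psi_1$, with bandwidth $\theta=n^{-\varepsilon_m}$. By (21) we may take $a_0=12\delta\theta^2$ and $\ell_0=\log n$. Let $k=m-1$ and $\eta_i=\theta^{3^i}$, so that $\eta_k=n^{-1/5}$. The recursion for $a_i$ gives

$$a_{i-1}/\eta_i\asymp\delta/\theta\qquad(1\le i\le k).$$

For $i<k$ we have $\ell_i\le n^{1/10}\log n$ and $a_i\lesssim\delta$. Thus the pieces before the last have total mass $o(1)$. Also $H_k\asymp\theta/\delta\ge n^{13/30}$, so the last step is allowed for large $n$.

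By (8) and (22), $V\lesssim\delta/\theta$ and $\|b\|^2\lesssim(\delta/\theta)\eta_k^5$. Hence $\operatorname{MISE}\lesssim n^{-3/2+\varepsilon_m}$. On $[1,2]$ we have $\tilde A(\xi)=\pi\delta e^{-\xi-\theta^2\xi^2/2}\asymp\delta$. By (23) and (20), $S_n\gtrsim1/n$. This attains (b).

The usual weak approximation by indicator functions now produces filters with values 0 and 1. Divide each interval $[i/\nu,(i+1)/\nu)$ into $m$ subintervals whose lengths are the integrals of the $\rho_j$ over it. Use bandwidth $h_j$ on the $j$th subinterval. As $\nu\to\infty$, the resulting filters converge weak-star to the $\rho_j$. Each new $u_j$ converges pointwise and is dominated by $P_{h_j}\alpha$, so the bias converges in $L_2$. The second bound in (8) converges as well. For large $\nu$ our bound on the MISE therefore persists.

**Example 4:** A variable bandwidth estimator.

Take all $\eta_i$ equal to $\eta=1/(2C_1)$, and let $k=\lceil\log_2n\rceil+1$. Then $a_i=(\eta/2)^ia_0$, and $a_i\ell_i=2^{-i}a_0\ell_0$ for $i<k$. If $a_0\ell_0\to0$, the last step is allowed for large $n$, and the earlier added pieces have total mass $o(1)$. By (22),

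$$\|b\|^2\lesssim a_0/n,\qquad V_+\lesssim a_0.\tag{24}$$

Apply this to the initial piece $\delta\psi_1$ with bandwidth 1, taking $a_0=12\delta$ and $\ell_0=\log n$. We get $\operatorname{MISE}\lesssim n^{-3/2}$, while $S_n\gtrsim1/n$ as in Example 3. Passing to filters with values 0 and 1 gives an estimator of the form (2) which attains (c).

**Example 5:** Fractional filters.

Let $N=\lfloor\frac14\log_2n\rfloor$ and $\ell=2^N(nN)^{-1/2}\le n^{-1/4}$. The initial pieces are

$$f_j=\theta_j1_{[h_j,2h_j)},\qquad h_j=2^{-j}\ell\qquad(1\le j\le N),$$

where $\theta_j=j/N$ for $j<N$ and $\theta_N=\sqrt N$. Their supports are disjoint subsets of $[0,\ell]$, and their total mass is $O(\ell)$.

On $[0,2h_i]$ we have $P_{h_i}f_i\ge\theta_i\int_1^2\varphi_1\ge\theta_i/8$. Summing over $i\le j$ gives

$$A\ge\frac{j^2}{16N}\qquad\text{on }[0,2h_j].\tag{25}$$

Since $\sqrt N-N/16\le4$, the residual $c=\sum_jf_j-A$ satisfies $c\le4\cdot1_{[0,\ell]}\le8\psi_\ell$. Also $c=-G''/2$, where

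$$0\le G=\sum_j\gamma_{h_j}*f_j\le8\psi_\ell\sum_j\theta_jh_j^2\le8\ell^2\psi_\ell.$$

Thus $c$ has type $(8,\ell)$. Add pieces as in Example 4, with $a_0=8$ and $\ell_0=\ell$, so that (24) holds.

The first added piece is at least $-c$, and therefore $Z\alpha\ge A$. Split $K_y$ into the part from the initial pieces and the part from the added pieces. The first part has at most one nonzero term for each $y$. By (25),

$$V\lesssim V_++\sum_{j=1}^N\frac1{h_j}\int\frac{f_j^2}{A}\lesssim1+\sum_{j=1}^N\frac{N\theta_j^2}{j^2}\lesssim1.$$

Hence $\operatorname{MISE}\lesssim1/n$.

Now let $\Omega=1/h_N=\sqrt{nN}$ and $\xi\in[\Omega,2\Omega]$. The term $j=N$ of $\tilde A(\xi)$ has modulus

$$2\sqrt N\,\xi^{-1}\sin(h_N\xi/2)\,e^{-h_N^2\xi^2/2}\asymp\delta.$$

The other terms have total modulus at most $h_N\sum_{i\ge1}2^ie^{-4^i/2}=o(\delta)$. Since $\ell\Omega=2^N\ge\log n$ for large $n$, (23) gives $|\chi|\asymp\delta$ on this interval. By (20), $S_n\gtrsim(N/n)^{1/2}$. This attains (d) and completes the proof of Theorem 2. ∎

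## 4. DISCUSSION

Because the lower bounds are uniform over densities, the rows of Table 1 can be compared at a common density.

- At the normal mixture of Example 2, a different filter beats the mixture's own posterior filters by a power of $n$. So posterior filters need not be the best, even when the density is a mixture.
- At the density of Example 3 with $m\ge3$, every FKE with $m-1$ bandwidths is worse by a factor of order at least $n^{2\varepsilon_m}$. No fixed number of bandwidths captures the full gain.
- At the density of Example 5, every estimator of the form (2) is worse by a factor of order at least $\sqrt{\log n}$. Sharing an observation among several bandwidths can achieve something which no bandwidth function can.

Example 3 explains the powers of 3. A piece of height $a$, smoothed over a fraction $\eta$ of its width, has variance of order $a/(n\eta)$ and leaves a bias of height $a\eta^2$. The next piece must be at least that high in order to absorb the bias. Equal variances then require its smoothing fraction to be $\eta^3$. The last piece has nothing to absorb its bias and uses the usual fraction $n^{-1/5}$. Inequality (12) shows that no filter avoids this tradeoff.

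These results concern the best case, in which the estimator is tuned to the true density. By conditioning, parts (b), (c) and (d) of Theorem 1 also hold when the filters and bandwidths are fitted to an independent sample. They do not cover filters fitted to the observations being smoothed, and we do not claim that a data-based rule attains the gains of Section 3. Sharp constants, other kernels and the multivariate estimator remain to be studied.
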